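# Semantic Separation and the Length of Repairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Luo, Bielicke, Jun, and Chlipala characterize $d$-separation through experiments that perturb one variable and then repair the variables being held fixed. Their theorem ranges over all worlds compatible with a causal diagram, and it needs only $|\mathcal V|+1$ steps. We ask whether such a bound exists in a *single* world. We read repair strictly: each step must restore all currently disturbed variables and may touch only their unblocked ancestors. This reading preserves their theorem, but in a single linear world the bound fails in two ways.

First, the shortest experiment that changes the outcome can have length $q^{\Theta(|\mathcal V|)}$ over the field of size $q$. Over the rationals, the existence of such an experiment is undecidable, even for diagrams of bounded size. In these examples the conditioned variables have no noise of their own.

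Second, suppose that every variable has additive real noise, the treatment is a source, and each repair is the smallest exact one in the $p$-norm. For $p=2$, repairing stops after at most one step or never. In contrast, one diagram with integer coefficients simulates a universal counter machine for every $p\in(1,\infty)\setminus\{2\}$.

## 1 Introduction

An experimental protocol that keeps some quantities constant contains a loop: while any of them is off its target, correct it. As with any loop, one wants to know whether it terminates, and after how many iterations.

Consider a grower studying the effect of light on yield at fixed temperature and humidity. Brighter lamps warm the greenhouse. Opening a vent restores the temperature but dries the air. Running a mister restores the humidity but lowers the temperature. The comparison of yields is valid only once these corrections have settled.

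Zhang et al. [1] built a semantics for causal diagrams on such sequences of repairs. Two nodes $u$ and $v$ are *semantically separated* given $Z$ if perturbing $u$ and repairing $Z$ never changes $v$, in any world compatible with the diagram. They prove that this property coincides with $d$-separation. Their definition cuts experiments off after $|\mathcal V|+1$ steps, on the informal grounds that each step repairs some conditioned node and that oscillation can be disregarded. They also point out that a scientist works in only one world, and they name linear mechanisms as a setting for future work.

We study the cutoff in that setting. Their formal definition allows a step to "repair" a node that was never disturbed. We forbid such steps, as their informal account suggests, and consider two experimenters.

1. *The free experimenter* may restore the disturbed nodes in any way. In suitable linear worlds, every experiment that changes $v$ must carry out a prescribed matrix computation. Its length can be exponential over a finite field and has no computable bound over $\mathbb Q$ (Theorem 3.5).
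2. *The frugal experimenter* always makes the smallest repair in the $p$-norm, in a linear world with additive noise and a source as treatment. For least squares, a single repair settles whether the process ever stops. For every other $p\in(1,\infty)$, the question is undecidable on one fixed diagram (Theorem 3.6).

Neither result contradicts the theorem of [1]. They show that, once repairs must respond to actual disturbances, its short experiments depend on the freedom to choose the world.

We first review the definitions and state the results. We then describe their consequences for test oracles and give the two proofs.

## 2 Background

### 2.1 Worlds and Semantic Separation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a DAG. A *world* $f$ gives each node a function of its parents' values and of its own *unobserved term*. An assignment $U$ of unobserved terms then determines a value $f_U(w)$ at every node $w$. Values and unobserved terms lie in a common domain with at least two elements.

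A world is *linear* if the domain is a field and every node function is a linear form. A linear world over $\mathbb R$ is *additive* if every node's own unobserved term has coefficient 1. Additive worlds are the usual linear structural equation models.

Fix $Z\subseteq\mathcal V$ and distinct nodes $u,v\notin Z$. The set $\mathsf{Anc}^*_Z(w)$ of *unblocked ancestors* consists of $w$ and of every node with a directed path to $w$ whose nodes other than $w$ lie outside $Z$.

Definition 3.3 of [1] considers sequences $U_0,\dots,U_\ell$ with five properties.

1. $U_0$ gives the nodes of $Z$ their target values.
2. The *catalyst* $U_1$ differs from $U_0$ only on $\mathsf{Anc}^*_Z(u)$.
3. Each later step changes terms only in those sets $\mathsf{Anc}^*_Z(z)$, $z\in Z$, in which the preceding step changed a term.
4. $1\le\ell\le|\mathcal V|+1$.
5. $U_\ell$ gives $Z$ its target values, and $f_{U_\ell}(u)=f_{U_1}(u)$.

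A sequence *changes $v$* if $f_{U_\ell}(v)\ne f_{U_0}(v)$. Theorem 3.7 of [1] states that $u$ and $v$ are $d$-separated given $Z$ if and only if no such sequence changes $v$ in any world on $\mathcal G$.

### 2.2 Hard Problems

We use three published results.

- Deciding whether a list of deterministic finite automata accept a common word is PSPACE-complete [4].
- Post's correspondence problem over a two-letter alphabet is undecidable for seven pairs of words [5].
- There is a counter machine $M$ for which it is undecidable whether $M$ halts when started with $n\ge1$ in its first counter and zero in the others [6].

Each non-halting state of $M$ either increments a counter, or tests a counter and decrements it if it is positive. We may assume that $M$ has one halting state and empties its counters before entering it.

## 3 Repairs That Respond to Disturbances

### 3.1 Strict Runs

Take the target values of $Z$ to be its values under $U_0$. A node $z\in Z$ is *disturbed* under $U$ if it misses its target when evaluated with all other nodes of $Z$ held at their targets. Let $D(U)$ be the set of disturbed nodes.

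Whether $z\in D(U)$ depends only on the terms in $\mathsf{Anc}^*_Z(z)$. By induction along a topological order, $D(U)$ is empty exactly when all nodes of $Z$ have their target values. In our constructions the conditioned nodes are sinks, so being disturbed simply means being off target.

**Definition 3.1.** A **strict run** of length $\ell\ge 1$ is a sequence $U_0,\dots,U_\ell$ that has properties 1, 2, and 5 and satisfies the following for $1\le i<\ell$.

- *Locality.* $U_{i+1}$ differs from $U_i$ only on $\bigcup_{z\in D(U_i)}\mathsf{Anc}^*_Z(z)$.
- *Restoration.* $D(U_i)\cap D(U_{i+1})=\emptyset$.

We write $L(f)$ for the least length of a strict run in $f$ that changes $v$, and set $L(f)=\infty$ if there is none.

A strict run has property 3. Indeed, a node $z\in D(U_i)$ is not in $D(U_{i-1})$, so some term in $\mathsf{Anc}^*_Z(z)$ has just changed.

**Proposition 3.2.**

(a) *The nodes $u$ and $v$ are $d$-separated given $Z$ if and only if $L(f)=\infty$ for every world $f$ on $\mathcal G$. Otherwise some world has $L(f)\le|\mathcal V|$.*

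(b) *Let $u$ be a source and $U_1$ a catalyst. If some $U^*$ has $D(U^*)=\emptyset$ and $f_{U^*}(u)=f_{U_1}(u)$, then $U_0,U_1$ extends to a strict run with at most $|Z|$ repairs.*

*Proof.* (a) Suppose a strict run changes $v$. Add isolated nodes until property 4 holds, which does not affect $d$-separation, and apply Theorem 3.7 of [1].

Conversely, suppose $u$ and $v$ are $d$-connected. The witness in Section 5 of [1] changes $v$ by changing the sources of a connecting path one at a time. After each change except the last, exactly one node is disturbed: the chosen conditioned descendant of the next collider. The next source is an unblocked ancestor of this node, and changing it restores the node. The witness is therefore strict.

(b) At each step, copy the terms of $U^*$ onto $\mathsf{Anc}^*_Z(z)$ for all disturbed $z$. A node treated in this way is never disturbed again. The term of $u$ always comes from $U_1$ or $U^*$, so the value of $u$ is preserved. ∎

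Part (b) says that a short run exists. It does not say that a long run can be shortened without losing its effect on $v$.

### 3.2 Least-Change Repairs

Now let $f$ be additive and $u$ a source. Let the *residual* $r_z$ be the amount by which $z$ exceeds its target when the rest of $Z$ is held at target. A change $\Delta$ to the unobserved terms with $\Delta(u)=0$ adds $\langle a_z,\Delta\rangle$ to $r_z$. Here $a_z$ is a fixed *row* supported in $\mathsf{Anc}^*_Z(z)\setminus\{u\}$. At coordinate $z$, the row $a_z$ has entry 1 and every other row has entry 0. In particular, the rows are linearly independent.

**Definition 3.3.** Let $1<p<\infty$. The **$p$-least-change process** first adds 1 to the unobserved term of $u$. Then, while some node is disturbed, it adds the unique $\Delta$ that minimizes $\|\Delta\|_p$ subject to

$$\Delta(u)=0,\qquad \langle a_z,\Delta\rangle=-r_z\quad\text{for all disturbed }z.$$

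The minimizer vanishes outside the supports of the disturbed rows, so a process that stops is a strict run. The changes do not depend on $U_0$. An additive world can always be repaired in one step through the disturbed nodes' own terms, so any longer behavior is caused by minimality.

**Example 3.4.** Take $u\to z_1\leftarrow x\to z_2\leftarrow v$, with all coefficients 1, $Z=\{z_1,z_2\}$, and $p=2$. The first repair lowers the terms of $x$ and $z_1$ by $1/2$, which disturbs $z_2$. The second raises the terms of $x$, $z_2$, and $v$ by $1/6$, which leaves residual $1/6$ at $z_1$. The process never stops, and the total change of $v$ tends to $1/5$.

### 3.3 How Long Repairs Can Take

**Theorem 3.5.**

(a) *There is an absolute constant $c>0$ such that, for every finite field $\mathbb F_q$ and all large $n$, the largest finite value of $L(f)$ among linear worlds over $\mathbb F_q$ with at most $n$ nodes lies between $q^{cn}$ and $q^n$. For each fixed $q$, deciding whether $L(f)<\infty$ is PSPACE-complete.*

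(b) *There is a constant $n_0$ such that it is undecidable whether $L(f)<\infty$ for linear worlds over $\mathbb Q$ with integer coefficients and at most $n_0$ nodes. On these worlds, no computable function of the description of $f$ bounds all finite values of $L(f)$.*

*The triple $(u,v,Z)$ is part of each instance. In the worlds constructed for the lower bounds, conditioned nodes ignore their own unobserved terms, as [1] permits.*

**Theorem 3.6.**

(a) *In every additive world in which $u$ is a source, the 2-least-change process stops after at most one repair or never stops. It converges in either case. The limiting change of $v$ is nonzero exactly when $u$ and $v$ are conditionally dependent given $Z$ under independent standard Gaussian unobserved terms.*

(b) *There are a DAG, a triple $(u,v,Z)$ with $u$ a source, and additive worlds $f_1,f_2,\dots$ on this DAG with the following properties. One edge has coefficient $n$ in $f_n$, and all other edges have fixed coefficients in $\{\pm1,\pm2,\pm3\}$. For every $p\in(1,\infty)\setminus\{2\}$, the $p$-least-change process in $f_n$ converges geometrically, and:*

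- *if $M$ halts on $n$ after $t$ steps, the process stops after $3t+2$ repairs and changes $v$;*
- *if $M$ does not halt on $n$, the process never stops and $v$ never changes.*

For $p\ne2$, therefore, both stopping and having a nonzero limiting effect on $v$ are undecidable. The runs that do stop have no length bound computable from $n$.

## 4 Consequences for Test Oracles

The test oracle of [1] for a $d$-separated triple $(u,v,Z)$ rejects a diagram when an experiment changes $v$.

**Corollary 4.1.** *Suppose this oracle is run in one linear world, either with strict runs over $\mathbb Q$ or with $p$-least-change repairs in an additive world, where $1<p<\infty$ and $p\ne2$. It is undecidable whether the oracle can reject a given false diagram. When it can, the number of repairs required has no computable bound. This holds for diagrams of bounded size that lack just one edge of the true diagram.*

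*Proof.* In both constructions below, $v$ has one parent $g$ and no children. Delete the edge $g\to v$. In the resulting diagram $v$ is isolated, hence $d$-separated from $u$. The unblocked ancestors of $u$ and of the nodes of $Z$ are unchanged, so the same experiments are allowed. Apply Theorems 3.5(b) and 3.6(b). ∎

The corollary concerns the test of a given triple. An experimenter who thought of perturbing $g$ would find the missing edge at once.

## 5 Free Repairs: Every Successful Run Computes

We now prove Theorem 3.5. The difficulty is that a repair may overwrite every variable of a violated equation, so an equation cannot simply pass a value along. The main idea is that no equation is violated twice in a row. An equation violated at times $i-1$ and $i+2$ therefore holds at times $i$ and $i+1$, and a variable private to it cannot change between those two times.

### 5.1 From Single Equations to Blocks

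A *block system* over a field $\mathbb F$ has finitely many variables, including $u$ and a flag $g$, and finitely many *blocks*. A block consists of a set of variables, called its *scope*, and a list of homogeneous linear equations in those variables. It is *violated* if one of its equations fails.

A *play* is a sequence of valuations $x_1,\dots,x_\ell$ such that:

- $x_1$ is zero except possibly at $u$;
- $x_{i+1}$ satisfies every block violated by $x_i$, and differs from $x_i$ only in the scopes of those blocks.

To turn a block system into a world, call a family $\Lambda$ of vectors in $\mathbb F^m$ *robust* if, for every nonzero $\xi\in\mathbb F^m$, the members $\lambda$ with $\lambda\cdot\xi\ne0$ span $\mathbb F^m$. Appendix A gives robust families of $m(m+1)/2$ zero-one vectors over any field, and of $5m$ vectors over any finite field.

The world has a source for every variable, and a second source $y'$ for every variable $y\ne u$. Each source equals its unobserved term. For each block, let $F_1,\dots,F_m$ list the linear forms of its equations together with the forms $y-y'$ for all $y\ne u$ in its scope. For each $\lambda$ in a robust family, add a conditioned sink that computes $\sum_j\lambda_jF_j$. Its parents are the sources with nonzero coefficients. Finally, add an unconditioned node $v$ with value $g+U(v)$.

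**Lemma 5.1.** *Every strict run that changes $v$ yields a play of the same length with $x_\ell(g)\ne0$. Conversely, every play that keeps $u$ constant, ends with no violated block, and has $x_\ell(g)\ne0$ yields a strict run of the same length that changes $v$.*

*Proof.* By linearity, disturbances depend only on $U_i-U_0$, so we evaluate all forms there. If all $F_j$ of a block vanish, none of its nodes is disturbed. Otherwise, by robustness, the forms of its disturbed nodes have the same span as $F_1,\dots,F_m$. Restoring these nodes is then equivalent to making every $F_j$ vanish. Their parents together include $y$ and $y'$ for all $y\ne u$ in the scope, and they lie within the scope and its primed copy.

In a strict run, the equality $y=y'$ holds at time 1. It persists, because $y$ or $y'$ can change only during the repair of a block that contains the form $y-y'$. Hence the unprimed variables of $U_i-U_0$ form a play. The term $U(v)$ can never change, so $v$ changes exactly when $g$ does.

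For the converse, take $U_0=0$, give both $y$ and $y'$ the value $x_i(y)$ at time $i$, and keep all other terms zero. The first paragraph gives locality and restoration. ∎

### 5.2 General Construction

Fix matrices $A_1,\dots,A_k\in\mathbb F^{d\times d}$, a vector $b\in\mathbb F^d$, and a subspace $W$, given as the image of a matrix $P\in\mathbb F^{d\times d}$. Let $m^*$ be the least $m\ge0$ for which some word $a_1\cdots a_m$ satisfies

$$A_{a_m}\cdots A_{a_1}b\in W,\tag{5.1}$$

with $m^*=\infty$ if there is no such word. The *control graph* has the edges

$$\mathsf{start}_0\to\mathsf{start}_1\to\mathsf{start}_2\to\mathsf{hub}\to\mathsf{exit}_1\to\mathsf{exit}_2,$$

$$\mathsf{hub}\to(a,1)\to(a,2)\to\mathsf{hub}\qquad(1\le a\le k).$$

The *phase* $\varphi(c)\in\mathbb Z/3$ of a state $c$ is its subscript or second component, and $\varphi(\mathsf{hub})=0$. Every edge raises the phase by one. Ignoring directions, two distinct states have at most one common neighbor.

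The variables are $u$, $w$, $g$, three registers $R_0,R_1,R_2\in\mathbb F^d$, and, for each state $c$, a token $t_c\in\mathbb F$ and a vector $h_c\in\mathbb F^d$. Define the expressions $\mathrm{in}_c=\mathrm{out}_c=h_c$, with these exceptions:

| $c$ | $\mathrm{in}_c$ | $\mathrm{out}_c$ |
|---|---|---|
| $\mathsf{start}_0$ | $0$ | $t_c\,b$ |
| $(a,1)$ | $h_c$ | $A_ah_c$ |
| $\mathsf{exit}_1$ | $Ph_c$ | $0$ |
| $\mathsf{exit}_2$ | $0$ | $0$ |

There are three kinds of blocks.

- $\mathsf{Step}(c)$ has the equation $t_c=0$. Its scope consists of the tokens and vectors of $c$ and of its successors, together with $g$ if $c=\mathsf{exit}_2$.
- $\mathsf{Apart}(c,c')$, for equal or nonadjacent states $c,c'$, says that $t_c,h_c,t_{c'},h_{c'}$ all vanish. These variables form its scope.
- $\mathsf{Latch}(j)$, for $j\in\mathbb Z/3$, says that all tokens of phase $j$ vanish and that
$$R_j=\sum_{\varphi(c)=j+1}\mathrm{out}_c+\sum_{\varphi(c)=j+2}\mathrm{in}_c.\tag{5.2}$$
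$\mathsf{Latch}(2)$ also has the equation $w=u$. The scope of a latch consists of the variables named in its equations.

Let $f$ be the world of this block system. The next two lemmas, with Lemma 5.1, show that

$$L(f)=3m^*+8.\tag{5.3}$$

### 5.3 From Words to Plays

**Lemma 5.2.** *A word of length $m$ satisfying (5.1) gives a play of length $3m+8$ that keeps $u=1$ and ends with $g=1$ and no violated block.*

*Proof.* The word determines a walk $c_2=\mathsf{start}_0,\dots,c_{3m+7}=\mathsf{exit}_2$. Set $w=1$ from time 2 on. At time $i$, for $2\le i\le 3m+7$, do the following.

- Set $t_{c_i}=1$, and set the tokens and vectors of all other states to zero.
- Choose $h_{c_i}$ so that $\mathrm{in}_{c_i}$ equals the value of $\mathrm{out}_{c_{i-1}}$ at time $i-1$. At $\mathsf{exit}_1$ this is possible by (5.1). At the first and last states take $h_{c_i}=0$.
- Set $R_{\varphi(c_i)-1}=\mathrm{out}_{c_i}$ and keep the other two registers.

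The register $R_{\varphi(c_i)-2}$ holds the previous output, or zero if $i=2$, so it equals $\mathrm{in}_{c_i}$. The blocks violated at time $i$ are thus $\mathsf{Step}(c_i)$, $\mathsf{Latch}(\varphi(c_i))$, and the $\mathsf{Apart}$ blocks that name $c_i$. All of them hold at time $i+1$, and the scopes of the first two contain every variable that changes. At time 1 only $\mathsf{Latch}(2)$ is violated, and it permits the changes to $w$, $t_{\mathsf{start}_0}$, and $R_2$.

At time $3m+8$, clear $t_{\mathsf{exit}_2}$ and $R_2$, and set $g=1$. The two exit states have already cleared $R_0$ and $R_1$, so every block holds. ∎

### 5.4 From Plays to Words

**Lemma 5.3.** *If a play has $x_\ell(g)\ne0$, then some word of length $m$ with $3m+8\le\ell$ satisfies (5.1).*

*Proof.* We repeatedly use the fact that a block violated at time $i$ holds at times $i-1$ and $i+1$.

*The tokens trace a walk.* Only $\mathsf{Step}(\mathsf{exit}_2)$ has $g$ in its scope, so $t_{\mathsf{exit}_2}\ne0$ at some time $i_1<\ell$.

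Suppose $t_c\ne0$ at time $i$. Then $i\ge2$, and $t_c=0$ at time $i-1$ because of $\mathsf{Step}(c)$. So some block with $t_c$ in its scope is violated at time $i-1$ and holds at time $i$. That block cannot contain the equation $t_c=0$. Either it is $\mathsf{Step}(c')$ for a predecessor $c'$ of $c$, or it is $\mathsf{Latch}(2)$ and $c=\mathsf{start}_0$.

Going backward, we obtain a walk $c_{i_0}=\mathsf{start}_0,\dots,c_{i_1}=\mathsf{exit}_2$ with $t_{c_i}\ne0$ at time $i$. Moreover, $i_0\ge2$ and $\mathsf{Latch}(2)$ is violated at time $i_0-1$. Let $a_1\cdots a_m$ be the word spelled by the walk. Then $i_1-i_0=3m+5$, so $\ell\ge3m+8$.

*The other states are silent.* Let $i_0<i<i_1$ and $c\ne c_i$. The states $c_{i-1}$ and $c_{i+1}$ have different phases, so they are distinct and $c_i$ is their only common neighbor. Hence one of the blocks $\mathsf{Apart}(c,c_{i-1})$ and $\mathsf{Apart}(c,c_{i+1})$ exists. It is violated at time $i-1$ or $i+1$, so $t_c$ and $h_c$ vanish at time $i$. At time $i_0$, the blocks $\mathsf{Apart}(c,\mathsf{start}_1)$ give the same conclusion for all $c$ other than $\mathsf{start}_0$ and $\mathsf{start}_2$.

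*The latches preserve the data.* Let $i_0\le i\le i_1-2$ and $j=\varphi(c_i)-1$. The block $\mathsf{Latch}(j)$ is violated at time $i+2$ by the token of $c_{i+2}$. It is also violated at time $i-1$, by the token of $c_{i-1}$ if $i>i_0$ and as shown above if $i=i_0$. So it holds at times $i$ and $i+1$. No other scope contains $R_j$, so $R_j$ has the same value at both times.

By silence, (5.2) reads $R_j=\mathrm{out}_{c_i}$ at time $i$ and $R_j=\mathrm{in}_{c_{i+1}}$ at time $i+1$. For $i=i_0$ the exception $\mathsf{start}_2$ is harmless, since it has phase $j=2$ and does not enter (5.2).

Chaining these equalities gives $t\,A_{a_m}\cdots A_{a_1}b=Ph$. Here $t\ne0$ is the token of $\mathsf{start}_0$ at time $i_0$, and $h$ is the vector of $\mathsf{exit}_1$ at time $i_1-1$. This proves (5.1). ∎

### 5.5 Choosing the Matrices

*Proof of Theorem 3.5.* The system has $O(k^2)$ blocks, each with $O(kd)$ forms.

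*Length over $\mathbb F_q$.* Take $k=1$. With robust families of size $5m$, the world has $O(d)$ nodes, with a constant independent of $q$. Identify $\mathbb F_q^d$ with $\mathbb F_{q^d}$, and let $\omega$ generate its multiplicative group. Let $A_1$ be multiplication by $\omega$, let $b=1$, and let $W=\mathbb F_q\,\omega^{-1}$. Condition (5.1) says that $(q^d-1)/(q-1)$ divides $m+1$. By (5.3), $q^{d-1}\le L(f)<\infty$.

For the upper bound, deleting the segment between two equal assignments among $U_1,\dots,U_\ell$ leaves a strict run with the same effect. A shortest run therefore has $\ell\le q^n$.

*PSPACE-completeness.* A run can be guessed one step at a time in polynomial space, so membership follows from Savitch's theorem. For hardness, take a list of automata and use one basis vector for each state of each automaton. Let $A_a$ apply the letter $a$, let $b$ be the sum of the initial states, and let $W$ be the span of the accepting states. Then (5.1) says that all the automata accept the word. With the explicit zero-one robust families, the reduction runs in polynomial time.

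*Undecidability over $\mathbb Q$.* We use Paterson's encoding of words by matrices [7]. Take seven pairs $(\alpha_a,\beta_a)$ of words over $\{1,2\}$, and write $[\alpha]$ for the value of $\alpha$ in base 3. Set

$$A_a(x,y,z)=\bigl(3^{|\alpha_a|}x+[\alpha_a]z,\;3^{|\beta_a|}y+[\beta_a]z,\;z\bigr),\qquad W=\{x=y\}.$$

The correspondence problem has a solution exactly when $m^*<\infty$ for one of the seven vectors $b=A_a(0,0,1)$. Since $k=7$ and $d=3$, the resulting worlds have boundedly many nodes, and their coefficients are integers.

Finally, it is decidable whether a strict run of a given length changes $v$. One enumerates the sets $D(U_i)$ and solves the resulting systems of linear equations and disequations. A computable bound on finite $L(f)$ would therefore decide whether $L(f)<\infty$. ∎

## 6 Smallest Repairs: The Norm Computes

### 6.1 Least Squares Always Echoes

*Proof of Theorem 3.6(a).* Suppose two consecutive repairs $\Delta$ and $\Delta'$ occur, for disturbed sets $D$ and $D'$. Least-norm solutions lie in the span of their rows, so $\Delta\in\operatorname{span}\{a_z:z\in D\}$ and $\Delta'\in\operatorname{span}\{a_z:z\in D'\}$.

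A node $z\in D'$ has residual zero before $\Delta$ and again after $\Delta'$. Hence $\langle a_z,\Delta+\Delta'\rangle=0$, and so

$$\langle\Delta',\Delta\rangle=-\|\Delta'\|_2^2\ne0.$$

Some $z\in D$ must then have $\langle a_z,\Delta'\rangle\ne0$. This node was restored by $\Delta$ and is disturbed again by $\Delta'$. Thus any two consecutive repairs are followed by a third. The claims about the limit are standard and are proved in Appendix B. ∎

For the rest of this section, let $p\ne2$.

### 6.2 A Single Wire

Put $\gamma=1/(p-1)\ne1$ and $\psi(x)=\operatorname{sgn}(x)|x|^\gamma$. The map $\psi$ is multiplicative, and we apply it to vectors coordinatewise. By Lagrange multipliers and convexity, a feasible repair is the smallest one exactly when

$$\Delta=\psi\Bigl(\sum_{z\text{ disturbed}}\lambda_za_z\Bigr)\tag{6.1}$$

for some reals $\lambda_z$. Groups of disturbed rows with disjoint supports are repaired independently. From now on we use one symbol for a row and its node.

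Fix an integer $K\ge4$. A row is *standard* if it has $K$ entries of absolute value 1, $K$ entries of absolute value 2, and no other nonzero entries. For a standard row $a$, set

$$N=\langle a,\psi(a)\rangle=K(1+2^{1+\gamma}),\qquad \kappa=\frac{2^\gamma-2}{N}.$$

Then $0<|\kappa|<1/2$.

A row $a$ under repair *fires with strength $\mu$* if $\Delta=-(\mu/N)\psi(a)$ on the coordinates of its support that it shares with no other row under repair. By (6.1), every row under repair fires with some strength. A standard row repaired alone fires with strength equal to its residual.

A *wire* $a\to a'$ of sign $\varepsilon=\pm1$ consists of three fresh coordinates on which

$$a=(1,1,-2),\qquad a'=\varepsilon(1,1,1).$$

**Lemma 6.1.** *Suppose exactly one end of a wire $a\to a'$ is under repair, and it fires with strength $\mu$. If that end is $a$, the wire adds $\varepsilon\kappa\mu$ to the residual of $a'$. If it is $a'$, the wire adds nothing to the residual of $a$.*

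*Proof.* The two amounts are $-(\mu/N)\,\varepsilon\,(1+1-2^\gamma)$ and $-(\mu/N)\,\varepsilon\,(1+1-2)$. ∎

So a wire carries disturbances in one direction only, without the echo of Section 6.1.

### 6.3 A Single Pair

Wires compute linear maps, and we also need a test for zero. A *pair* consists of standard rows $T$ and $X$ that share one wire $T\to X$ of sign $-1$ and no other coordinates.

Let $\mu(\sigma,\xi)$ be the strength with which $T$ fires when both rows are required to reach residual zero from residuals $\sigma$ and $\xi$. All pairs have the same function $\mu$, since their matrices agree up to the order and signs of the columns.

**Lemma 6.2.** *There is a constant $\rho\in(1,2]$, depending only on $p$ and $K$, such that $\mu(\sigma,0)=\rho\sigma$.*

*Proof.* Scaling the residuals scales the smallest repair, so it suffices to take $\sigma=1$. Write $\Delta=\psi(\lambda T+\lambda'X)$. Then

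$$\|\Delta\|_p^p=\langle\psi^{-1}(\Delta),\Delta\rangle=\lambda\langle T,\Delta\rangle+\lambda'\langle X,\Delta\rangle=-\lambda.$$

The strength of $T$ is therefore $-N\psi(\lambda)=N\psi(\|\Delta\|_p^p)$, a strictly increasing function of the cost.

The same formula holds when $T$ is repaired alone, and the strength is then 1. That repair is the unique cheapest one for $T$, and it leaves residual $-\kappa\ne0$ at $X$. Requiring $X$ to stay at zero thus strictly raises the cost, so $\rho>1$.

For the upper bound, let $T_0$ be $T$ with the three wire coordinates set to zero. Put $N_0=\langle T_0,\psi(T_0)\rangle=N-2-2^{1+\gamma}\ge N/2$. The repair $-\psi(T_0)/N_0$ is feasible for the pair and has cost $N_0^{1-p}$. Hence $\rho\le N/N_0\le2$. ∎

The zero test uses two pairs with equal residuals. In the first, we condition on $T$ and $X$. In the second, we condition on $\tilde T$ and $\tilde T+\tilde X$. The two choices impose the same constraints. When $\xi=0\ne\sigma$, however, only one node of the first pair is disturbed, while both nodes of the second are.

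### 6.4 General Construction

Encode a configuration of $M$ as a vector $y$ with one coordinate for each state and each counter. The current state has entry 1 and the other states have entry 0. Let $s(y)$ be the sum of the state coordinates, and let $e_i$ denote a unit vector. The next configuration can be written as

$$y^+=\sum_k\sigma_k(y)\,[\xi_k(y)=0]\;B_k,\tag{6.2}$$

where the brackets denote an indicator and the terms are as follows.

| Origin of the term | $\sigma_k$ | $\xi_k$ | $B_k$ |
|---|---|---|---|
| Counter $j$ | $y_j$ | $0$ | $e_j$ |
| State $i$ increments $j$ and goes to $i'$ | $y_i$ | $0$ | $e_{i'}+e_j$ |
| State $i$ decrements $j$ and goes to $i'$ if $j$ is positive | $y_i$ | $0$ | $e_{i'}-e_j$ |
| The same state goes to $i''$ if $j$ is zero | $s(y)$ | $y_j+s(y)-y_i$ | $e_{i''}-e_{i'}+e_j$ |

In the last line, $\xi_k(y)=0$ exactly when the state is $i$ and counter $j$ is zero. That term then corrects the one above it. The halting configuration is mapped to the zero vector. For every configuration,

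$$\xi_k(y)\ne0\quad\Longrightarrow\quad\sigma_k(y)=1\text{ and }\xi_k(y)>0.\tag{6.3}$$

**Rows.** Create rows $Y_i$ and $O_i$ for each coordinate $i$ of $y$, and pairs $(T_k,X_k)$ and $(\tilde T_k,\tilde X_k)$ for each term $k$. A *connection of weight* $c\in\mathbb Z$ means $|c|$ wires with the sign of $c$. Add connections

- from $Y_i$ to each of $T_k$ and $\tilde T_k$, weighted by the coefficient of $y_i$ in $\sigma_k$;
- from $Y_i$ to each of $X_k$ and $\tilde X_k$, weighted by the coefficient of $y_i$ in $\xi_k$;
- from $\tilde T_k$ to $O_i$ with weight $(B_k)_i$, and from $T_k$ to $O_i$ with weight $-(B_k)_i$;
- from $O_i$ to $Y_i$ with weight 1.

Choose $K$ large. Pad each of these rows with private entries 1 and 2 until it is standard and has at least two private entries equal to 1.

**The world.** The conditioned nodes are $Y_i$, $O_i$, $T_k$, $X_k$, $\tilde T_k$, and $S_k=\tilde T_k+\tilde X_k$. The row $\tilde X_k$ is not a node, but we track its residual as $r_{S_k}-r_{\tilde T_k}$.

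Each conditioned node has a coordinate at which its entry is 1 and the entries of all other conditioned nodes are 0. For $S_k$, use a private 1 of $\tilde X_k$. For $\tilde T_k$, use the first coordinate of the wire $\tilde T_k\to\tilde X_k$, on which $S_k=(0,0,-3)$. For the remaining nodes, use a private 1. Declare this coordinate to be the node's own unobserved term.

Every other coordinate becomes a source, with edge coefficients given by the rows. Let $g$ be a source that is private to the row $Y_i$ of the halting state, and let $v=g+U(v)$. Finally, add the source $u$. It has an edge of coefficient 1 to the node $Y_i$ of the initial state, and an edge of coefficient $n$ to the node $Y_j$ of the first counter.

This defines the additive world $f_n$. Its coefficients are as claimed, and it does not depend on $p$.

### 6.5 Three Repairs Simulate One Step

Put $\theta=\kappa^3(\rho-1)$, so that $0<|\theta|<1/8$.

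**Lemma 6.3.** *Let $y$ be a configuration and $c\ne0$. Suppose each $Y_i$ has residual $cy_i$ and all other residuals vanish. After three rounds of repair, each $Y_i$ has residual $\theta c\,y_i^+$ and all other residuals vanish. All three rounds are nonempty unless $y$ is the halting configuration, in which case exactly the first two are.*

*Proof.* *Round 1.* The rows $Y_i$ have disjoint supports, so each disturbed one fires with strength $cy_i$. By Lemma 6.1, the rows $O_i$ are unaffected, and both pairs of term $k$ acquire the residuals

$$\sigma=\kappa c\,\sigma_k(y),\qquad\xi=\kappa c\,\xi_k(y).$$

The node $S_k$ has residual $\sigma+\xi$.

*Round 2.* Distinct pairs have disjoint supports. Restoring $\tilde T_k$ and $S_k$ is the same minimization problem as restoring $\tilde T_k$ and $\tilde X_k$. For each $k$ there are three cases.

1. $\xi\ne0$. By (6.3), all of $T_k$, $X_k$, $\tilde T_k$, and $S_k$ are disturbed. Both $T_k$ and $\tilde T_k$ fire with strength $\mu(\sigma,\xi)$, so their contributions to every $O_i$ cancel.
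2. $\xi=0\ne\sigma$. The nodes $T_k$, $\tilde T_k$, and $S_k$ are disturbed, and $X_k$ is not. So $T_k$ fires with strength $\sigma$, while $\tilde T_k$ fires with strength $\rho\sigma$ by Lemma 6.2. The node $O_i$ receives $\kappa(\rho-1)\sigma(B_k)_i$, and $X_k$ becomes disturbed.
3. $\xi=\sigma=0$. Nothing fires.

The rows $Y_i$ are unaffected, because their wires point into the pairs. By (6.2), each $O_i$ now has residual $\kappa^2(\rho-1)c\,y_i^+$. The only other disturbed nodes are the $X_k$ from case 2.

*Round 3.* The rows $O_i$ and $X_k$ have pairwise disjoint supports. The row $X_k$ has no outgoing wire, so its repair disturbs nothing. The repair of $O_i$ passes $\kappa$ times its residual to $Y_i$. It leaves $T_k$, $\tilde T_k$, and $\tilde X_k$ unaffected, and hence also $S_k$. This gives the stated residuals.

Round 1 is nonempty because $y\ne0$. Round 2 is nonempty because $M$ has a testing state, which contributes a term with $\sigma_k(y)=1$. Round 3 is nonempty whenever $y^+\ne0$. At the halting configuration, $y^+=0$ and case 2 does not occur, so round 3 is empty. ∎

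*Proof of Theorem 3.6(b).* The catalyst puts the initial configuration of $M$ into the residuals of the nodes $Y_i$. By Lemma 6.3, as long as $M$ runs, the residuals after $3t$ repairs are $\theta^t$ times its configuration after $t$ steps.

If $M$ halts after $t$ steps, the process stops after $3t+2$ repairs. Otherwise it continues forever. The source $g$ changes exactly when the node $Y_i$ of the halting state is repaired. This happens once if $M$ halts and never otherwise. The term $U(v)$ lies in no row and never changes, so the claims about $v$ follow.

After $t$ steps the counters are at most $n+t$, so all residuals in the next three rounds are $O(8^{-t}(n+t))$. A smallest repair has $p$-norm at most that of the residual vector, since repairing through the nodes' own terms is feasible. Hence the process converges geometrically. ∎

## 7 Related Work

The semantics of perturbation and repair, the cutoff $|\mathcal V|+1$, and the test oracles are due to Zhang et al. [1]. Their equivalence is a deterministic counterpart of the soundness and completeness of $d$-separation [2]. Meek [3] showed that a single discrete distribution can witness all $d$-connections of a DAG. We know of no earlier lower bound on the length of repair sequences in this semantics.

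### 7.1 Restoring Consistency by Local Steps

The closest earlier results concern networks of bidirectional model transformations. Gleitze, Klare, and Burger [9] show that restoring consistency can require unboundedly many executions. Klare and Gleitze [10] show that an execution strategy guaranteed to terminate must be incomplete. In that setting, the repair operations are programs supplied with the instance. Our instances supply only linear equations. Theorem 3.5 holds against every choice of repairs, and in Theorem 3.6 a norm dictates them. Least change as a design principle for such transformations is discussed by Cheney et al. [11].

Changing only the variables of violated constraints is also the rule in the algorithm of Moser and Tardos [12]. The proof of Proposition 3.2(b) uses the familiar device of moving toward a fixed solution, as in Papadimitriou's analysis of random walks for satisfiability [13].

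### 7.2 Projection Methods

The 2-least-change process is a block Kaczmarz method [14] whose block is the set of violated rows, and the convergence argument in Appendix B is the classical one.

Our wire exploits the asymmetry of orthogonality in non-Euclidean norms, studied by James [15]. Stiles [16] showed that, in dimension at least three, alternating nearest-point maps onto subspaces always converge to the nearest point of the intersection only in Hilbert spaces. Bargetz and Luggin [17] study these maps in finite dimension, including for $p$-norms. Those works concern where the iterates go, whereas Theorem 3.6 concerns what they can compute.

Simulation of machines by piecewise linear maps such as (6.2) is well known [18]. The contribution here is to obtain such a map, including its zero test, from smallest corrections to a fixed system of linear equations.

## 8 Limitations and Future Work

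Our lower bounds apply to strict runs. They do not apply to the more permissive sequences of [1], which may alter the ancestors of undisturbed nodes. Three further restrictions suggest questions.

- As in [1], equality is exact. The signals in Section 6 decay geometrically, so an experimenter with a fixed positive tolerance would soon stop. We prove no lower bound for approximate repairs over $\mathbb R$. The finite-field bound involves no issue of precision.
- Theorem 3.6 excludes $p=1$ and $p=\infty$, where a smallest repair need not be unique.
- We have not optimized the number of conditioned nodes. Zhang et al. describe the cases $|Z|\le1$ explicitly, while our undecidability results hold for a large constant $|Z|$. We do not know the least $|Z|$ at which they hold.

## References

[1] A. Zhang, Q. Luo, L. Bielicke, E. Jun, and A. Chlipala. Causality and semantic separation. *Proc. ACM Program. Lang.* 10 (PLDI), Article 196, 2026. arXiv:2604.22041.

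[2] D. Geiger, T. Verma, and J. Pearl. Identifying independence in Bayesian networks. *Networks* 20, 1990.

[3] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

[4] D. Kozen. Lower bounds for natural proof systems. *FOCS*, 1977.

[5] Y. Matiyasevich and G. Sénizergues. Decision problems for semi-Thue systems with a few rules. *Theoret. Comput. Sci.* 330, 2005.

[6] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[7] M. Paterson. Unsolvability in $3\times3$ matrices. *Stud. Appl. Math.* 49, 1970.

[8] G. Cohen and A. Lempel. Linear intersecting codes. *Discrete Math.* 56, 1985.

[9] J. Gleitze, H. Klare, and E. Burger. Finding a universal execution strategy for model transformation networks. *FASE*, 2021.

[10] H. Klare and J. Gleitze. Termination and expressiveness of execution strategies for networks of bidirectional model transformations. *Formal Aspects of Computing*, 2023.

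[11] J. Cheney, J. Gibbons, J. McKinna, and P. Stevens. On principles of least change and least surprise for bidirectional transformations. *J. Object Technology* 16, 2017.

[12] R. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM* 57, 2010.

[13] C. Papadimitriou. On selecting a satisfying truth assignment. *FOCS*, 1991.

[14] T. Elfving. Block-iterative methods for consistent and inconsistent linear equations. *Numer. Math.* 35, 1980.

[15] R. C. James. Inner products in normed linear spaces. *Bull. Amer. Math. Soc.* 53, 1947.

[16] W. J. Stiles. Closest-point maps and their products. *Nieuw Arch. Wisk.* 13, 1965.

[17] C. Bargetz and F. Luggin. Observations on the metric projection in finite dimensional Banach spaces. arXiv:2305.19908, 2023.

[18] P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.* 132, 1994.

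## A Existence of Robust Families

Robust families are the column sets of generator matrices of intersecting codes [8]. We include the two standard constructions that we need.

Over any field, take the unit vectors $e_i$ and the sums $e_i+e_j$ for $i<j$. Given $\xi\ne0$, choose $i$ with $\xi_i\ne0$. The vector $e_i$ has nonzero product with $\xi$, and for each $j\ne i$ so does at least one of $e_j$ and $e_i+e_j$. These vectors span $\mathbb F^m$.

Over $\mathbb F_q$, a family is robust exactly when, for all nonzero $\xi$ and $\eta$, some member has nonzero product with both. A uniformly random vector does so with probability at least $(1-1/q)^2$. Among $5m$ independent random vectors, all fail for a given $(\xi,\eta)$ with probability at most

$$\left(\frac{2q-1}{q^2}\right)^{5m}<q^{-2m}.$$

Here we used $(2q-1)^5<q^8$. This reads $243<256$ for $q=2$ and $3125<6561$ for $q=3$, and it follows from $32<q^3$ for $q\ge4$. There are fewer than $q^{2m}$ pairs $(\xi,\eta)$, so some choice of vectors is robust.

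## B The Least-Squares Limit

We complete the proof of Theorem 3.6(a). Let $\Delta^*$ be the shortest change with $\Delta^*(u)=0$ that makes *all* residuals zero after the catalyst, and put $U^*=U_1+\Delta^*$.

The error $E_i=U_i-U^*$ lies in the span of the rows, and $r_z=\langle a_z,E_i\rangle$. A repair $\Delta$ subtracts from $E_i$ its orthogonal projection onto the span of the disturbed rows. These include every row not orthogonal to $E_i$, so

$$\|\Delta\|_2\ge\max_{z\in Z}\frac{|\langle a_z,E_i\rangle|}{\|a_z\|_2}\ge\delta\|E_i\|_2.$$

The constant $\delta>0$ exists because the middle expression is a norm on the span of the rows. Hence $\|E_{i+1}\|_2^2\le(1-\delta^2)\|E_i\|_2^2$, and the process converges to $U^*$.

The vector $U^*-U_0$ is the shortest change of unobserved terms that raises $u$ by 1 and preserves $Z$. For a standard Gaussian vector, the conditional mean under linear constraints is the shortest vector satisfying them. So $U^*-U_0$ is the change in $\mathbb E[U\mid u,Z]$ when $u$ rises by 1. The limiting change of $v$ is therefore the coefficient of $u$ in the regression of $v$ on $u$ and $Z$. The joint Gaussian law of an additive world is nondegenerate, so this coefficient vanishes exactly when $u$ and $v$ are conditionally independent given $Z$. ∎
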